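# Work–Memory Laws for Pattern Generators and an Exponential Quantum Advantage for Faint Echoes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove work–memory bounds for every stationary, finite-dimensional generator that writes binary symbols on thermal tapes. To sustain correlation $c$ at lag $\tau$, a classical generator needs mean work at least $k_BT\,c^2/(4m)$ per symbol, and a quantum generator at least $k_BT\,(c^2/4)\ln(1/m)$. Here $m$ is the memory entropy per step of lag plus the pattern's redundancy. For white noise with a faint echo, the classical law is tight up to a logarithm. The quantum law is asymptotically exact as $m\to0$, in the limit of parallel simulation. At equal memory, the best classical overhead over Landauer's bound is then exponential in the best quantum overhead. For this process, with enough memory for classical simulation, we also find the optimal work for every finite number $N$ of tapes, up to logarithmic factors and a small simulation error. It crosses between the two laws as $N^{-1/3}$, and a single quantum generator can already beat all classical ones of equal memory by an unbounded factor.

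---

This Letter asks how much work it takes to simulate a classical stochastic process with a given amount of memory, and how much of that work quantum mechanics can save. It compares the best quantum generator with the best classical one, allowing every hidden Markov model as a competitor.

We first recall the classical picture. The *information processing Second Law* sets the least work needed to write a pattern [2]. A generator that acts one symbol at a time generally pays more. The excess vanishes for *retrodictive* generators [3] and can be suppressed by buffering future output [4]. With unlimited memory, then, classical machines leave nothing to improve. An advantage over all classical generators has to concern work and memory together.

Quantum generators can use less memory than the $\epsilon$-machine, the minimal classical predictor [5]. Loomis and Crutchfield showed that these *q-machines* also need no more work than the $\epsilon$-machine when infinitely many run in parallel [1]. They then showed that such compression excludes exactly zero dissipation [6]. Elliott extended both results to other hidden Markov models. He asked which generator best balances memory against work, and whether the classical and quantum answers agree [7]. Energetic gaps have since been found for agents that answer inputs online, against causal classical agents [8], and for extracting work from quantum inputs [9]. These results do not give the optimal trade-off for generating a classical pattern.

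We derive three lower bounds for stationary binary generators: one classical, one quantum, and one for finitely many parallel tapes. For a faint echo we construct generators that meet all three, up to logarithmic factors. We then show that the classical–quantum gap persists for a broad family of weakly correlated processes. Proofs are in the Supplementary Materials (SM).

**Generators, tapes, and correlations.** Entropies are in nats, energies are in units of $k_BT$, and $h$ is the binary entropy function.

A *generator* writes on $N\ge1$ tapes at once. It has a finite-dimensional memory $S$, completely positive maps $\mathcal E_x$ for $x\in\{\pm1\}^N$ whose sum preserves the trace, and a state $\rho$ fixed by that sum. Step $t$ takes the memory from $S_t$ to $S_{t+1}$ and emits $X_t=(X_t^1,\dots,X_t^N)$. The tapes may share the memory in any way.

A generator is *classical* if, in some basis, $\rho$ is diagonal and each $\mathcal E_x^\dagger$ maps diagonal operators to diagonal operators. This includes every finite hidden Markov model, predictive or not.

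Fix an integer lag $\tau\ge1$, and let $h_\mu$ be the joint entropy rate of the tapes. The *memory* per tape, the *redundancy* per symbol, and the *correlation* are

$$C=\frac{\mathrm H[S]}N,\qquad R=\ln2-\frac{h_\mu}N,\qquad c=\frac1N\sum_{j}\mathbb E\big[X^j_tX^j_{t+\tau}\big].$$

**Physical implementations.** Memory and tapes are energyless. We do not assume free blank tapes: each cell arrives as a maximally mixed qubit. An *implementation* applies one unitary per step to the memory, the $N$ cells, and a fresh finite bath in a Gibbs state [10]. The cells are then read in the computational basis. The *work* $w$ is the mean energy gained by the bath, per symbol. It obeys

$$w\ \ge\ w_\infty:=\ln2-\frac{\mathrm H[X_t|S_{t+1}]}N\ \ge\ R. \tag{1}$$

The middle quantity is the work cost of Ref. [1], plus $\ln2$ for blanking a cell. A single classical generator attains it quasistatically [3], and a quantum generator attains it in the limit of infinitely many copies [1,7]. The right side is Landauer's bound for the pattern. We call the ratio of work to $R$ the *overhead*.

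**Classical and quantum laws.** Our first result needs no information about the pattern beyond $c$ and $R$.

**Theorem 1.** *Suppose $c\neq0$, and let $m=R+C/\tau$. Every classical generator satisfies*

$$w_\infty\ \ge\ \frac{c^2}{4}\cdot\frac1m, \tag{2}$$

*and also $|c|\le2m$. Every generator satisfies $w_\infty\ge c^2/2$ and*

$$w_\infty\ \ge\ \frac{c^2}{4}\,\ln\frac1m. \tag{3}$$

*Every implementation satisfies, for each integer $1\le B\le\tau$,*

$$c^2\ \le\ 4w\Big(R+\frac CB+2BNw\Big). \tag{4}$$

The difference between Eqs. (2) and (3) comes from coherence. A quantum memory can keep the trace of a symbol in the coherence between two levels whose populations differ by a factor $e^{u}$. For large $u$, the memory this uses falls roughly as $e^{-u}$, while the work grows only as $u$. Equation (4) charges a further cost for reading such coherence, and the $N$ tapes can share that cost.

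The bound $|c|\le2m$ is a version of Wyner's common-information bound [12]. The logarithm in Eq. (3) resembles the quantum privacy trade-off of Jain, Radhakrishnan, and Sen [13]. Bedingham and Maroney found that quantum operations with mismatched population ratios produce excess heat [11]. That effect underlies Eq. (4).

**Echo Generators.** For $0<c\le1/2$, the *echo process* is the stationary process

$$X_t=V_tX_{t-\tau},$$

where the $V_t=\pm1$ are independent with mean $c$. It consists of $\tau$ interleaved perturbed coins. Its redundancy lies between $c^2/2$ and $c^2$, and $R\sim c^2/2$ as $c\to0$.

**Theorem 2.** *For each $p\in[c,1]$, the echo process has an exact classical generator with*

$$C=\tau\,[h(p)+p\ln2],\qquad w_\infty\le c^2/p .$$

*For each $q<1/2$ with $4q(1-q)\ge c^2$, it has an exact quantum generator with*

$$C=\tau h(q),\qquad w_\infty\le\frac{c^2}{4}\,\frac{\ln(e/q)}{1-2q}.$$

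*The first meets Eq. (2) within a factor $O(\ln(e/p))$. The second meets Eq. (3) within a factor $1+o(1)$ as $q\to0$, uniformly in $c$ and $\tau$.*

Let $C/\tau\to0$, with the echo faint enough that both constructions apply. The optimal overheads $w_\infty/R$ are then

$$\text{classical: }\Big(\frac\tau C\Big)^{1+o(1)},\qquad\quad\text{quantum: }\Big(\frac12+o(1)\Big)\ln\frac\tau C. \tag{5}$$

At the smallest allowed $q$, the quantum generator is the q-machine of Ref. [1] with all phases zero. So, as $c\to0$, that q-machine asymptotically minimizes $w_\infty$ among all generators of the echo that use no more memory.

**Finitely many tapes.** The quantum half of Eq. (5) refers to infinitely many parallel copies. We now find the cost at every $N$.

Call an implementation *$\eta$-accurate* if two conditions hold. Its correlation is within $2\eta$ of $c$, and for every $L$ its output over $L$ steps is within total variation $\eta NL$ of $N$ independent echo processes. The notation $\tilde O$ hides a fixed power of $\ln(\tau/\eta)$.

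**Theorem 3.** *Let $0<c\le1/2$, $0<\eta\le c/4$, $N\ge1$, and $\max\{1,c\tau\}\le M\le\tau$. Define*

$$\kappa_{\rm cl}=\frac\tau M,\qquad \kappa_{\rm q}=\min\Big\{\frac\tau M,\ \max\big\{1,\,(c^2NM)^{-1/3}\big\}\Big\}. \tag{6}$$

*The following hold with $\kappa=\kappa_{\rm cl}$ for classical generators and with $\kappa=\kappa_{\rm q}$ for general ones.*

1. *Every implementation with $C\le M$ and correlation at least $c/2$ has $w\ge\kappa c^2/32$.*
2. *Some $\eta$-accurate implementation has $C=\tilde O(M)$ and $w=\tilde O(\kappa c^2)$.*

The condition $M\ge c\tau$ is natural, since by Theorem 1 a classical generator of a faint echo needs memory of that order at any work cost.

For example, take $c=1/\tau$ and $\eta=\tau^{-10}$, and allow memory per tape equal to a sufficiently large fixed power of $\ln\tau$. Up to powers of $\ln\tau$, the optimal overheads are:

| Generator | Optimal $w/R$ |
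|---|---|
| Classical, any $N$ | $\tau$ |
| Quantum, $N=1$ | $\tau^{2/3}$ |
| Quantum, $N\le\tau^2$ | $(\tau^2/N)^{1/3}$ |
| Quantum, $N\ge\tau^2$ | $1$ |

Memory is measured by entropy, as in Ref. [1], so a large register that is rarely used counts for little. Unbounded gaps remain if we count physical qubits. The last row needs only $\tilde O(1)$ qubits per tape. For $N=1$ and $c=\tau^{-1/2}$, the same construction uses $\tilde O(\sqrt\tau)$ qubits. It beats every classical generator with that many bits by a factor $\tau^{1/4}$, up to logarithms.

The construction draws a block of symbols from the bath. A small interferometer then selects a correction to the block, and only the interferometer's erasure has a net cost. This combines ideas from quantum sampling protocols [14], decoded quantum interferometry [15], and measurement compression [16].

**Reverberant Generators.** The gap does not need a single sharp lag. Call a stationary binary process *reverberant* if

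$$\mathbb E[X_t\mid X_{t-1},X_{t-2},\dots]=\sum_{l=\tau}^{2\tau}a_lX_{t-l},\qquad 0<\sum_l|a_l|\le\tfrac12 .$$

Let $\Gamma=\max_\theta|\sum_la_le^{il\theta}|^2/\sum_la_l^2$ be the peak-to-average power of this filter.

**Theorem 4.** *(a) Take a stationary binary Markov chain of order $\ell$, with unbiased symbols and positive transition probabilities. Let $R'$ be the mutual information between one symbol and all the others. The zero-phase q-machine has $C\le\ell w_\infty$, and if $R'\le1/2$ it has $w_\infty\le h(R')$.*

*(b) For a reverberant process, that q-machine has $w_\infty=O(R\ln(1/R))$. Every classical generator of any number of independent copies has*

$$w_\infty\ \ge\ \frac{R}{36\,\Gamma\,(2R+C/\tau)}. \tag{7}$$

The work bound in (a) depends only on the erasure entropy $\ln2-R'$ [17], however long the chain's memory. For (b), take $a_l=\pm1/(2\tau+2)$ with random signs. Then $R=\Theta(1/\tau)$, and $\Gamma=O(\ln\tau)$ with high probability [18]. The q-machine has memory and overhead $w_\infty/R$ both $O(\ln\tau)$. A classical generator needs memory $\Omega(\tau/\ln^2\tau)$ to match that overhead.

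**Closing Remarks.** Memory compression excludes exactly zero dissipation [6,7], yet for faint echoes it makes a shortage of memory far cheaper. In the regime of Eq. (5), halving the memory roughly doubles the classical work, while it adds only about a constant to the quantum overhead. Equation (6) says how much of this saving survives with finitely many tapes.

The results concern mean work in quasistatic operation. The large ratios occur for faint patterns, where the absolute saving per symbol is small. That is unavoidable when the memory budget far exceeds what a classical generator requires, because a buffer then removes most of the dissipation (SM, Sec. I). We leave open the trade-off at finite speed, and the exact dependence on $N$ when memory is counted in physical qubits.

---

# Supplementary Materials

These materials fix the energy accounting, prove the three laws, and construct the example generators.

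## I. Energy flow convention

Run an implementation for $t$ steps, with total unitary $U$. The initial state is $\alpha=\rho\otimes\gamma$, where $\gamma$ describes the $Nt$ cells and $t$ baths. Let $\sigma=U\alpha U^\dagger$.

The two states have equal entropy, so their relative entropy is $D(\sigma\|\alpha)=\mathrm{Tr}\,(\alpha-\sigma)\ln\alpha$. The memory term vanishes by stationarity. The tape terms vanish because the cells start maximally mixed. Each bath contributes its mean energy gain $Nw$. This gives the familiar identity (compare Ref. [10])

$$D(\sigma\|\alpha)=tNw. \tag{S1}$$

Take $t=1$, discard the bath, and read the cells. Data processing gives $Nw\ge N\ln2-\mathrm H[X_1|S_2]$. It also gives $\mathrm H[X_1|S_2]\le\mathrm H[X_1|X_2X_3\cdots]=h_\mu$. This proves Eq. (1).

Our constructions use one standard primitive. Swapping a qubit in a diagonal state $\xi$ with a bath qubit in Gibbs state $\omega$ costs $\mathrm H[\xi]-\mathrm H[\omega]+D(\xi\|\omega)$. Along a chain of swaps with slowly varying gaps, the relative entropies sum to an arbitrarily small amount. The following operations are therefore available to any desired precision:

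- *Erase* a qubit in any state at cost $\ln2$. The first swap uses a zero-gap qubit and is free.
- *Draw* a fresh bit with populations $(1-s,s)$ into an erased qubit, at cost $-h(s)$.
- *Redraw* a bit with unchanged populations, at cost zero.

Mean work is linear in the state. An operation controlled on a classical flag thus costs its price times the probability of the flag. Each erasure leaves a fresh qubit in a fixed, nearly pure state, so imperfections do not accumulate. We take them small enough to fit within the slack of the estimates below.

Finally, we justify the remark on buffers. Give a one-tape classical generator of memory $C_0$ a delay buffer of length $L$ [4]. Its memory becomes at most $C_0+L\ln2$, and its $w_\infty$ becomes $w^{(L)}=\ln2-\mathrm H[X_0|X_1\cdots X_LS_{L+1}]$. By data processing, $w^{(L)}$ is nonincreasing in $L$. The chain rule gives

$$\sum_{i=0}^Lw^{(i)}=(L+1)\ln2-\mathrm H[X_0\cdots X_L|S_{L+1}]\le(L+1)R+C_0 .$$

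Hence $w^{(L)}\le R+C_0/(L+1)$.

## II. Information-theoretic definitions

Let $\rho>0$ have eigenvalues $\lambda_a$, and take matrix elements in its eigenbasis. Define the logarithmic mean and the associated Bogoliubov–Kubo–Mori norm:

$$\Lambda_{ab}=\frac{\lambda_a-\lambda_b}{\ln\lambda_a-\ln\lambda_b},\qquad \|\Delta\|_\rho^2=\sum_{a,b}\frac{|\Delta_{ab}|^2}{\Lambda_{ab}},$$

with $\Lambda_{ab}=\lambda_a$ when the eigenvalues coincide.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be classical signs, and let $F$ be a quantum system with marginal $\rho$. Write the joint state of $Y_i$ and $F$ as $\sum_y|y\rangle\langle y|\otimes\frac12(\rho+y\Delta_i)$. Then*

$$\frac12\sum_i\|\Delta_i\|_\rho^2\ \le\ n\ln2-\mathrm H[Y_1\cdots Y_n|F].$$

*Proof.* Conditional entropy is subadditive, so it suffices to treat $n=1$. Put $f(t)=\mathrm{Tr}\,(\rho+t\Delta)\ln(\rho+t\Delta)$. Then

$$\ln2-\mathrm H[Y|F]=\frac{f(1)+f(-1)}2-f(0)=\frac12\int_0^1(1-t)\,[f''(t)+f''(-t)]\,dt .$$

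Let $K_s=(\rho+s)^{-1/2}\Delta(\rho+s)^{-1/2}$, which has norm at most one because $\rho\pm\Delta\ge0$. The integral representation of the logarithm gives

$$f''(t)=\int_0^\infty\mathrm{Tr}\,K_s^2(1+tK_s)^{-2}\,ds,\qquad f''(0)=\|\Delta\|_\rho^2 .$$

Since $(1+y)^{-2}+(1-y)^{-2}\ge2$ for $|y|<1$, we have $f''(t)+f''(-t)\ge2f''(0)$. ∎

We also use two standard estimates, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm:

$$\|\sqrt\sigma-\sqrt\alpha\|_2^2\le D(\sigma\|\alpha),\qquad \frac{b^2}2\le\ln2-h\Big(\frac{1+b}2\Big)\le b^2\ln2. \tag{S2}$$

## III. Generator implementation costs

This section proves Theorem 1. Each $\mathcal E_x$ preserves the support of $\rho$, so we work on that support.

**Past and future.** Fix the memory $S_1$. For a tape $j$ and a time $1\le t\le\tau$, let $\Delta_{jt}$ describe the joint state of the past symbol $X^j_{t-\tau}$ and $S_1$, as in Lemma 1. For any $t\ge1$, let $O_{jt}$ be the observable on $S_1$ whose expectation gives the mean of the future symbol $X^j_t$. Then $\|O_{jt}\|\le1$, and

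$$c=\frac1N\sum_j\mathrm{Tr}\,\Delta_{jt}O_{jt}\qquad(1\le t\le\tau). \tag{S3}$$

Data processing gives $\mathrm H[X_{t-\tau}|S_1]\ge\mathrm H[X_{t-\tau}|S_{t-\tau+1}]$. So Lemma 1 yields

$$\sum_j\|\Delta_{jt}\|_\rho^2\le2Nw_\infty. \tag{S4}$$

Next purify $S_1$ by a reference system $F$, and run $B$ steps. The joint state of $X^j_t$ and $F$ is described by $\Delta=\sqrt\rho\,O_{jt}^{\mathsf T}\sqrt\rho$. The classical outputs share at most $\mathrm H[F]=NC$ of mutual information with $F$, and $\mathrm H[X_1\cdots X_B]\ge Bh_\mu$. For every $B\ge1$, Lemma 1 therefore gives

$$\sum_j\sum_{t\le B}\sum_{a,b}\frac{\lambda_a\lambda_b}{\Lambda_{ab}}\,|(O_{jt})_{ab}|^2\le2N(BR+C). \tag{S5}$$

**A measure on population ratios.** For $B\le\tau$, define a measure on $[0,\infty)$ by

$$\nu=\frac1{NB}\sum_j\sum_{t\le B}\sum_{a,b}\frac{\lambda_a+\lambda_b}2\,|(O_{jt})_{ab}|^2\,\delta_{u_{ab}},\qquad u_{ab}=\Big|\ln\frac{\lambda_a}{\lambda_b}\Big| .$$

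Its mass is the average of $\mathrm{Tr}\,\rho\,O_{jt}^2$, which is at most one. With $u=u_{ab}$,

$$\frac{2\Lambda_{ab}}{\lambda_a+\lambda_b}=\phi(u):=\frac{\tanh(u/2)}{u/2},\qquad \frac{2\lambda_a\lambda_b}{(\lambda_a+\lambda_b)\Lambda_{ab}}=\psi(u):=\frac u{\sinh u}.$$

Average Eq. (S3) over $t\le B$, apply Cauchy–Schwarz with weights $\Lambda_{ab}$, and use Eq. (S4). This gives the first inequality below. The second restates Eq. (S5).

$$c^2\le2w_\infty\int\phi\,d\nu,\qquad\quad\int\psi\,d\nu\le2\Big(R+\frac CB\Big). \tag{S6}$$

Since $\phi\le1$, we already have $w_\infty\ge c^2/2$.

**The classical law.** Take $B=\tau$. Every $O_{jt}$ is diagonal, so $\nu$ is concentrated at $u=0$, where $\phi=\psi=1$. Then Eq. (S6) gives $c^2\le4w_\infty m$, which is Eq. (2).

Applying Lemma 1 to all $N\tau$ past symbols and $S_1$ gives $\sum_{j,t}\|\Delta_{jt}\|_\rho^2\le2N\tau m$. Using this in place of Eq. (S4) gives $c^2\le4m^2$.

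**The quantum law.** Again take $B=\tau$. Define $G(0)=0$, $G(y)=2/\ln(1/y)$ for $0<y\le e^{-2}$, and $G(y)=1$ for larger $y$. Its derivative $2/(y\ln^2y)$ decreases on $(0,e^{-2})$, so $G$ is concave and nondecreasing.

We claim that $\phi\le G(\psi/2)$. This is immediate when $\psi/2\ge e^{-2}$. Otherwise $u>1$, so $\psi/2\ge e^{-u}$ and $G(\psi/2)\ge2/u\ge\phi$.

Because $G(0)=0$, Jensen's inequality applies to a measure of mass at most one. For $m<1$ it gives

$$\int\phi\,d\nu\le G\Big(\frac12\int\psi\,d\nu\Big)\le G(m)\le\frac2{\ln(1/m)} .$$

With Eq. (S6), this proves Eq. (3). For $m\ge1$ there is nothing to prove.

**The finite-$N$ law.** We show that work bounds the skew information [19] of each $O_{jt}$. Use the notation of Eq. (S1), and let $Z$ be the Pauli observable read on cell $(j,t)$. It commutes with $\alpha$, so

$$\|[Z,\sqrt\sigma]\|_2^2=\|[Z,\sqrt\sigma-\sqrt\alpha]\|_2^2\le4\|\sqrt\sigma-\sqrt\alpha\|_2^2\le4tNw .$$

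Equivalently, $Y=U^\dagger ZU$ satisfies $\|[Y,\sqrt\alpha]\|_2^2\le4tNw$.

The map $A\mapsto\mathrm{Tr}_{\rm cells,\,baths}[A\,(1\otimes\sqrt\gamma)]$ is a Hilbert–Schmidt contraction, since it is the adjoint of the isometry $A\mapsto A\otimes\sqrt\gamma$. Followed by compression to the support of $\rho$, it sends $[Y,\sqrt\alpha]$ to $[O_{jt},\sqrt\rho]$. Therefore

$$\sum_{a,b}\big(\sqrt{\lambda_a}-\sqrt{\lambda_b}\big)^2|(O_{jt})_{ab}|^2\le4tNw .$$

Now $(\sqrt{\lambda_a}-\sqrt{\lambda_b})^2=(\lambda_a+\lambda_b)[1-\operatorname{sech}(u_{ab}/2)]$. Averaging over $j$ and $t\le B$ gives

$$\int\big[1-\operatorname{sech}(u/2)\big]\,d\nu\le2BNw .$$

Also $\psi(u)\ge\operatorname{sech}^2(u/2)\ge2\operatorname{sech}(u/2)-1$, so

$$\phi\le1\le\psi+2\big[1-\operatorname{sech}(u/2)\big].$$

Integrate, and use Eq. (S6) with $w_\infty\le w$. The result is Eq. (4). ∎

## IV. Example generators

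### A. Echo Generators

We prove Theorem 2. Both generators are shift registers with $\tau$ slots. At each step the oldest slot produces the output $x$, and a new slot is prepared from $x$. Any $\tau$ consecutive symbols of the echo are independent, so the slots are independent. Thus $C$ is $\tau$ times the entropy of one slot, and $w_\infty$ is the mutual information between $x$ and the new slot.

*Classical generator.* A slot is flagged with probability $p$. A flagged slot stores a sign with mean $cx/p$ and later emits it. An unflagged slot emits a fair sign. The output is the echo process, the slot entropy is $h(p)+p\ln2$, and by Eq. (S2)

$$w_\infty=p\Big[\ln2-h\Big(\frac{1+c/p}2\Big)\Big]\le\frac{c^2\ln2}p .$$

Since $m=O(p\ln(e/p))$, this is within a factor $O(\ln(e/p))$ of Eq. (2).

The operations of Sec. I realize this cost. If the old flag is up, swap the stored sign with the tape cell and erase the slot. Then redraw the flag. If the new flag is up, draw a sign of mean $c/p$ and multiply it by the output.

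*Quantum generator.* A slot is a qubit prepared with Bloch vector $(cx,0,1-2q)$. It later emits the result of a measurement along the first axis, which has mean $cx$.

The average slot has entropy $h(q)$. Given $x$, its smaller eigenvalue $q'$ satisfies

$$q-q'=\frac{\sqrt{c^2+(1-2q)^2}-(1-2q)}2\le\frac{c^2}{4(1-2q)} .$$

The mean of $\ln(1/s)$ over $[q',q]$ is at most its mean over $[0,q]$. Hence

$$w_\infty=h(q)-h(q')\le\int_{q'}^q\ln\frac1s\,ds\le(q-q')\ln\frac eq .$$

Finally, $R\le c^2\le4q$ gives $\ln(1/m)=(1-o(1))\ln(1/q)$ as $q\to0$. ∎

### B. Lower bounds for finitely many tapes

We prove part 1 of Theorem 3. Apply Theorem 1 with correlation at least $c/2$, and use $R\le w$. Put $x=w/c^2$, so that $x\ge1/8$.

For a classical generator, $1/4\le4x(w+M/\tau)$. If $w\le M/\tau$, then $x\ge\tau/(32M)$. Otherwise $x>M/(\tau c^2)\ge\tau/M$, because $M\ge c\tau$.

For a general generator, Eq. (4) gives

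$$\frac14\le\frac{4xM}B+12BNc^2x^2\qquad(1\le B\le\tau).$$

Take $B=\lceil32xM\rceil\le40xM$. If $B>\tau$, then $x>\tau/(32M)$. Otherwise $1/8\le480\,c^2NMx^3$, so $x\ge(c^2NM)^{-1/3}/16$. Together with $x\ge1/8$, this gives $x\ge\kappa_{\rm q}/32$. ∎

### C. Interferometric Generators

We prove part 2 of Theorem 3. The classical case is Sec. IV A with $p=M/\tau$.

For the quantum case, we first approximate the echo by white noise mixed with the square of a low-degree polynomial. In the next lemma, expectations are over uniform $v\in\{\pm1\}^n$, and $r(v)=\prod_i(1+cv_i)$.

**Lemma 2.** *Let $n,k\ge1$ be integers with $p:=32c\sqrt{nk}\le1$. There is a real polynomial $g(v)$ of degree at most $k$ such that $\mathbb Eg^2=1$ and*

$$\mathbb E\,\big|1-p+pg^2-r\big|\le2^{-k}.$$

*Proof.* The function $\ln r=\tanh^{-1}(c)\sum_iv_i+\frac n2\ln(1-c^2)$ has degree one. Khintchine's inequality and $c\sqrt n\le1/32$ give $(\mathbb E|\ln r|^l)^{1/l}\le2c\sqrt{nl}$ for all $l\ge1$. So $y=(2/p)\ln r$ satisfies

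$$\mathbb E|y|^l\le\big(\sqrt{l/k}\,/8\big)^l .$$

Let $Q(y)=1+(e^{py/2}-1)/p$. Then $r=1-p+pQ$ and $\mathbb EQ=1$.

On the complex unit disc, $|\sqrt Q-1|\le|Q-1|\le e^{1/2}-1<1$. By Cauchy's estimate, every Taylor coefficient of $\sqrt Q$ has modulus at most one. Let $g_0$ be its Taylor polynomial of degree $k$.

The series of $g_0^2$ and $Q$ agree through order $k$. At order $l>k$, their coefficients are bounded by $k$ and $1/(2^l\,l!)$ respectively. Using $l^l\le e^l\,l!$ in the second sum,

$$\mathbb E|g_0^2-Q|\le k\sum_{l=k+1}^{2k}\mathbb E|y|^l+\sum_{l>k}\frac{\mathbb E|y|^l}{2^l\,l!}\le(k+1)\sum_{l>k}4^{-l}\le\frac{2^{-k}}3 .$$

Put $g=g_0/\sqrt{\mathbb Eg_0^2}$. Then $\mathbb E|g^2-g_0^2|=|1-\mathbb Eg_0^2|\le2^{-k}/3$, and the claim follows. ∎

**The interferometer.** Expand $g(v)=\sum_{|J|\le k}\hat g_Jv_J$, where $v_J=\prod_{i\in J}v_i$ and $\sum_J\hat g_J^2=1$. Products of sign strings are taken entrywise.

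Let $d=\lceil2k\log_2(n+1)\rceil$. Choose $b_1,\dots,b_n\in\mathbb F_2^d$ in turn, each avoiding all sums of at most $2k-1$ earlier ones. There are fewer than $2^d$ such sums, so this is possible. The vectors $b_J=\sum_{i\in J}b_i$ with $|J|\le k$ are then distinct.

Prepare a register of $d$ qubits in the state $\sum_J\hat g_J|b_J\rangle$. To *imprint* a sign at position $i$, multiply by that sign each $|b_J\rangle$ with $i\in J$. This is a diagonal unitary controlled on the sign, and it costs no work. After two strings $x$ and $y$ are imprinted, the state is $\sum_J\hat g_J(xy)_J|b_J\rangle$.

Apply a Hadamard gate to every qubit. With $(\chi_z)_i=(-1)^{z\cdot b_i}$, the amplitude of $z\in\mathbb F_2^d$ becomes

$$2^{-d/2}\,g(x\,y\,\chi_z).$$

Controlled on $z$, replace $y$ by $y'=y\chi_z$, and then erase the register. If $y$ was uniform and independent of $x$, then

$$\Pr(y'|x)=\sum_z2^{-n}\,2^{-d}\,g(xy')^2=2^{-n}g(xy')^2. \tag{S7}$$

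**The generator.** Take a group of tapes, and divide time into segments of $B\le\tau$ steps. Let $n$ be the number of symbols in one segment of the group. The memory holds a cyclic clock, an $n$-bit buffer, and $\lceil\tau/B\rceil+1\le3\tau/B$ slots used in rotation. Each slot has a flag and a $d$-qubit register. A segment is handled as follows.

1. At $\tau$ steps before the segment starts, redraw its flag, which is up with probability $p$. (No flag is needed if $p=1$.)
2. If the flag is down, leave the register idle. When the segment arrives, let its thermal cells pass unchanged.
3. If the flag is up, prepare the register. Over the next $B$ steps, imprint the outgoing symbols $x$.
4. When a flagged segment starts, draw a uniform string $y$ into the buffer. Imprint it and complete the interferometer, obtaining $y'$.
5. Swap $y'$ onto the tapes over $B$ steps, and then erase the buffer.

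By Eq. (S7), the products $V_t=X_tX_{t-\tau}$ in a segment have density $1-p+pg^2$ relative to the uniform distribution, whatever the earlier output. Take $k=\lceil\log_2(1/\eta)\rceil$. By Lemma 2, their law is within total variation $\eta/2$ of the target. We leave the other $\eta/2$ for imperfect erasure.

Start with all flags down. The first $\tau$ outputs are then uniform and independent of the flags and of $V$, and so is every later window of length $\tau$. The memory state therefore becomes periodic, and averaging over the phase of the clock makes it stationary. At most $NL$ segments meet any $L$ steps, so the implementation is $\eta$-accurate.

Drawing the buffer and erasing it have opposite costs. The only net cost is $d\ln2$ per flagged segment. A register or buffer is blank unless its flag is up, so subadditivity bounds the memory entropy. Per tape,

$$w\le\frac{pd}n,\qquad C\le\ln(3\tau)+pB+\frac{3\tau}n\big[h(p)+pd\big]. \tag{S8}$$

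**Choosing the parameters.** Let $n_*=\lfloor1/(1024kc^2)\rfloor$, so that $p\le1$ whenever $n\le n_*$. In that range $d$ and $\ln(e/p)$ are $\tilde O(1)$. Let $\kappa=\max\{1,(c^2NM)^{-1/3}\}$.

If $\kappa\ge\tau/M$, the classical generator suffices. It also suffices if $n_*<2$, since then $\tau/M\le1/c=\tilde O(1)$. Otherwise $\kappa_{\rm q}=\kappa$, and $B_0=\lfloor\kappa M\rfloor$ lies in $[1,\tau]$. There are two cases.

*Case $NB_0\le n_*$.* Use a single group, with $B=B_0$. Here $c^2NM\le2c^2NB_0<1$, so $c^2N\kappa M=\kappa^{-2}$ and $c^2n\in[\kappa^{-2}/2,\kappa^{-2}]$. It follows that $p=\tilde O(1/\kappa)$, $pB=\tilde O(M)$, and $p/n=\tilde O(\kappa c^2)$.

*Case $NB_0>n_*$.* If $N\le n_*$, use a single group with $B=\lfloor n_*/N\rfloor$. If $N>n_*$, take $B=1$ and split the tapes into $\lceil N/n_*\rceil$ nearly equal groups. Either way, $B\le B_0$ and $n\in[n_*/3,n_*]$, so $p/n=\tilde O(c^2)$. Moreover $\kappa=\tilde O(1)$, because either $\kappa=1$ or $\kappa^{-2}=c^2N\kappa M>c^2n_*$. Thus $pB\le\kappa M=\tilde O(M)$.

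In both cases, Eq. (S8) gives $w=\tilde O(\kappa c^2)$ and $C=\tilde O(M+\tau\kappa c^2)$. Finally, $\tau\kappa c^2\le c^2\tau^2/M\le M$. ∎

**Counting qubits.** The generator uses $\tilde O(B+\tau/n)$ physical qubits per tape. For $c=1/\tau$ and $N\ge\tau^2$, take $B=1$ and $n\in[n_*/3,n_*]$. The count is then $\tilde O(1)$.

For $N=1$, $c=\tau^{-1/2}$, $\eta=\tau^{-10}$, and large $\tau$, take $B=n=\lfloor\sqrt\tau\rfloor$. This uses $\tilde O(\sqrt\tau)$ qubits and work $\tilde O(\tau^{-3/4})$. By Sec. IV B, a classical generator with memory at most $M\in[\sqrt\tau,\tau]$ needs work at least $1/(32M)$.

### D. Reverberant Generators

We prove Theorem 4.

*(a)* The zero-phase q-machine stores the last $\ell$ symbols $s$ as

$$|\psi_s\rangle=\sum_{y\in\{\pm1\}^\ell}\sqrt{\Pr(y|s)}\,|y\rangle .$$

These states are pure, so $C=\mathrm I[X_{1-\ell}\cdots X_0:S_1]$. The chain rule and data processing give $\mathrm H[X_{1-\ell}\cdots X_0|S_1]\ge\ell\,\mathrm H[X_0|S_1]$. Hence $C\le\ell w_\infty$.

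Let $P$ be the law of $X_{-\ell}\cdots X_\ell$, and put $|\Psi\rangle=\sum_x\sqrt{P(x)}\,|x\rangle$. Measuring site $0$ and discarding the negative sites gives the joint state of $X_0$ and $S_1$. Keeping the negative sites can only lower the conditional entropy. Let $\rho_0$ be the reduced state of site $0$. Since $\Psi$ is pure,

$$\mathrm H[X_0|S_1]\ge\mathrm H[X_0]-\mathrm H[\rho_0]=\ln2-\mathrm H[\rho_0].$$

Let $\varepsilon$ be the weight of $\rho_0$ on the antisymmetric superposition of the two symbols. Dephasing increases entropy, so $w_\infty\le\mathrm H[\rho_0]\le h(\varepsilon)$.

Let $\bar P$ be $P$ with site $0$ flipped, and let $b$ be the conditional mean of $X_0$ given the other $2\ell$ symbols. By Eq. (S2),

$$\varepsilon=\frac14\sum_x\Big(\sqrt{P(x)}-\sqrt{\bar P(x)}\Big)^2=\mathbb E\,\frac{1-\sqrt{1-b^2}}2\le\frac{\mathbb Eb^2}2\le R'. \tag{S9}$$

As $h$ increases on $[0,1/2]$, this proves (a).

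*(b)* Write $f_t=\sum_la_lX_{t-l}$, $A=\sum_la_l^2$, and $\beta=\mathbb Ef_t^2$. The symbols are unbiased, since their mean $\mu$ satisfies $\mu=\mu\sum_la_l$.

The sequence $X_t-f_t$ is white. The spectral density of $X$ is therefore proportional to $|1-\sum_la_le^{il\theta}|^{-2}$. It has mean one and varies by a factor of at most nine, so $A/9\le\beta\le9A$. Equation (S2) gives $\beta/2\le R\le\beta$.

Two signs with means $f,f'\in[-\frac12,\frac12]$ have relative entropy at most $\frac43(f-f')^2$. Flipping site $0$ changes its conditional mean by $2|f_0|$, and that of site $l$ by $2|a_l|$. The chain rule, with Eqs. (S2) and (S9), gives

$$\varepsilon\le\tfrac14D(P\|\bar P)\le\tfrac43(\beta+A)\le27R .$$

Hence $w_\infty\le h(\varepsilon)=O(R\ln(1/R))$.

For a classical generator, use the notation of Sec. III, and set $a_l=0$ outside $[\tau,2\tau]$. Since $\mathbb E[X_tf_t]=\beta$,

$$N\tau\beta=\sum_j\sum_{t=1}^\tau\sum_{i=1}^{2\tau}a_{i-t+\tau}\,\mathrm{Tr}\,\Delta_{jt}O_{ji}.$$

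Each trace is the inner product of the vectors with entries $\Delta_{ab}/\sqrt{\Lambda_{ab}}$ and $O_{ab}\sqrt{\Lambda_{ab}}$. By Eq. (S4), the squared norms of the first family sum to at most $2N\tau w_\infty$. The $O_{ji}$ are diagonal, so Eq. (S5) with $B=2\tau$ bounds the sum for the second family by $2N(2\tau R+C)$.

The Toeplitz matrix $(a_{i-t+\tau})$ has operator norm at most $\sqrt{\Gamma A}$. Therefore

$$\beta^2\le4\,\Gamma A\,w_\infty\,(2R+C/\tau).$$

Since $\beta^2/A\ge R/9$, Eq. (7) follows. ∎
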